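# Markov Perfect Collusion in Dynamic Discrete Choice Games with Many Firms: A Folk Theorem at Logarithmic Patience

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks when an industry of $N$ small firms with discount factor $\beta$ can be solved as a single-agent dynamic discrete choice model. We study games with logit shocks in which a firm's endogenous state is its last action and payoffs depend on the distribution of rivals' actions. The exogenous state is a finite irreducible Markov chain together with an atomless public shock. If $N$ is large and $(1-\beta)\log N$ is small, a folk theorem holds in exact, asymmetric Markov perfect equilibrium: any given payoff strictly between a minmax value and the cartel optimum is attained. If $(1-\beta)\log N$ is large, then in every Markov perfect equilibrium most firms earn approximately the value of a single agent who treats the industry as exogenous. In an entry and exit game with any positive linear competition effect, limit payoffs fill a nondegenerate interval in the first regime and are competitive in the second.

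**Keywords:** Dynamic discrete games; Euler equations; Markov perfect equilibrium; Folk theorem; Mean field games.

**JEL codes:** C57, C73, L13.

## 1 Introduction

The representations of Hotz and Miller (1993) and Arcidiacono and Miller (2011) remove distant continuation values from a discrete choice problem. Aguirregabiria and Magesan (2023) turn them into a solution method for *multi-armed bandit models*, where the only endogenous state is the previous choice. Their Euler operator contracts because an agent's past choice is soon forgotten, and this force does not depend on discounting. They use it to compute a counterfactual for an industry of $N$ firms, each treated as a single agent.

One would like the same conclusion when the firms do interact, provided that each is small and the interaction is weak. Restricting attention to Markov perfect equilibrium (MPE), as in Maskin and Tirole (2001) and Aguirregabiria and Mira (2007), seems to help. The state records a single round of noisy choices, which appears to leave no room for collusion. If so, counterfactuals would be essentially unique at every discount factor.

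We show that the answer depends on $(1-\beta)\log N$. Our main result is a folk theorem for multi-armed bandit games with logit shocks and arbitrary switching costs. Fix any payoff strictly between a minmax value and the cartel optimum. If $N$ is large and $(1-\beta)\log N$ is small, an exact MPE gives that payoff to every firm. There is also a version with different payoffs for different classes of firms. The horizon $1/(1-\beta)$ needs to grow only with the logarithm of the number of firms.

We also prove a converse. In every MPE, the average gap between a firm's payoff and that of a single agent who treats the industry as exogenous is at most of order $1/[(1-\beta)\log N]$, plus a term that vanishes with $N$. In an entry and exit game, the two results give a threshold that is sharp in order. However small the competition effect, limit payoffs fill the interval from the minmax to the cartel payoff when $(1-\beta)\log N\to0$. All equilibria become competitive when $(1-\beta)\log N\to\infty$.

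The folk theorem has three restrictions. The exogenous state must include an atomless public shock, which may affect payoffs. Identical firms may follow different strategies. The required number of firms is very large, and we make no claim about any particular calibration.

Folk theorems for stochastic games use strategies that depend on history (Fudenberg and Yamamoto, 2011; Hörner, Sugaya, Takahashi, and Vieille, 2011). Those with bounded recall use rich action sets or several periods of memory (Barlo, Carmona, and Sabourian, 2009, 2016; Mailath and Olszewski, 2011). Sugaya and Wolitzky (2022) study the trade-off between patience and the number of players for history-dependent strategies.

Among large games, Cardaliaguet and Rainer (2020) obtain an interval of limit payoffs from approximate equilibria with unlimited memory. They, and Cohen and Zell (2024), leave the Markov case open in their continuous-time models. Doncel, Gast, and Gaujal (2019) give a Markov example of nonconvergence to the mean field limit, without private shocks. Blevins and Jeong (2026) give uniqueness conditions for continuous-time discrete games, including a duopoly condition that holds at every discount rate.

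The construction borrows several ideas. Self-generation is due to Abreu, Pearce, and Stacchetti (1990), transfers along a curved boundary to Fudenberg, Levine, and Maskin (1994), and player-specific punishments to Fudenberg and Maskin (1986). Writing the continuation play into current actions comes from the bounded recall literature. Convexifying with noise comes from Nowak and Raghavan (1992) and Duggan (2012). The converse combines a bound on pivotal players (Fudenberg, Levine, and Pesendorfer, 1998; Al-Najjar and Smorodinsky, 2000) with a change of measure, as in Lacker (2020). The new element is a system of local accounts, each stored in the current choices of $O(\log N)$ firms and backed by an industry-wide threat that is almost never used.

Section 2 describes the game. Section 3 states the general results, Section 4 applies them to entry and exit, and Section 5 concludes. All proofs are in Appendix A.

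## 2 Model

### 2.1 Framework

There are $N\ge2$ firms with discount factor $\beta\in(0,1)$. Each period, firm $i$ chooses $a_i\in\mathcal A=\{0,\dots,J\}$, with $J\geq1$. Its endogenous state $y_i$ is its previous choice, and $\mathbf y=(y_1,\dots,y_N)$. Let $\Delta$ be the set of distributions on $\mathcal A$, and let $\Delta^\circ$ be those with full support.

The exogenous state is $z=(s,\xi)$. The component $s$ is an irreducible Markov chain on a finite set. Given $s$, the shock $\xi$ is drawn independently from an atomless distribution $\mu_s$ on a compact metric space. Firms observe $(\mathbf y,z)$ and move simultaneously. Firm $i$ receives

$$\pi(a_i,y_i,m_{-i},z)+\varepsilon_i(a_i),$$

where $m_{-i}\in\Delta$ is the empirical distribution of its rivals' current actions. The function $\pi$ is continuous and does not depend on $N$. The shocks $\varepsilon_i(a)$ are private and i.i.d. type I extreme value, with mean zero and unit scale. Hence the largest expected shock compatible with choice probabilities $P$ is the entropy $H(P)$.

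DEFINITION. *An MPE consists of measurable conditional choice probabilities (CCPs) $P_i(a|\mathbf y,z)$ and values $V_i(\mathbf y,s)$ such that*

$$v_i(a)=\mathbb E\big[\pi(a,y_i,m_{-i},z)+\beta V_i((a,\mathbf a_{-i}),s')\big],\qquad P_i(a|\mathbf y,z)=\frac{e^{v_i(a)}}{\sum_{a'}e^{v_i(a')}},\tag{1}$$

$$V_i(\mathbf y,s)=\int\log\sum_ae^{v_i(a)}\,\mu_s(d\xi).\tag{2}$$

*The expectation in (1) is over rivals' actions and next period's $s'$. The payoff of firm $i$ is $(1-\beta)V_i$.* ■

### 2.2 Plans and the Euler operator

Divide the firms into $K$ classes of sizes as equal as possible. The case $K=1$ gives a common payoff.

DEFINITION. *A plan consists of a finite set $\Omega$, targets $x_k:\Omega\to\Delta^\circ$ for $k=1,\dots,K$, and a measurable transition probability $\Psi(\omega'|\omega,z)$, such that the chain $(\omega,s)$ has a single recurrent class.* ■

After $z$ is observed, the plan draws $\omega'$ and asks class $k$ for the action distribution $x_k(\omega')$. Write $m(\omega')=K^{-1}\sum_kx_k(\omega')$ and $\pi_{\omega'}(a,y)=\pi(a,y,m(\omega'),z)$. With payoff matrix $e$, the best average payoff of a population that moves from distribution $x$ to distribution $x'$ is

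$$F(x,x',e)=\max_{P}\Big\{\sum_yx(y)\Big[\sum_aP(a|y)e(a,y)+H(P(\cdot|y))\Big]:\ \sum_yx(y)P(\cdot|y)=x'\Big\}.$$

A plan has three long-run average payoffs. A *free* firm best responds to the plan and earns $f^*$. A *taxed* population meets its targets in the best way and earns $f_k$. A *forced* firm ignores its shocks, plays an action drawn for it from $x_k(\omega')$, and earns $f^\circ_k$.

*LEMMA 1. For every plan there are numbers $f^*,f_k,f_k^\circ$ and functions $\phi^*,\phi_k,\phi^\circ_k$ such that, with expectations conditional on $(\omega,s)$,*

$$f^*+\phi^*(y,\omega,s)=\mathbb E\log\sum_a\exp\big\{\pi_{\omega'}(a,y)+\mathbb E_{s'}\phi^*(a,\omega',s')\big\},\tag{3}$$

$$f_k+\phi_k(\omega,s)=\mathbb E\big[F(x_k(\omega),x_k(\omega'),\pi_{\omega'})+\phi_k(\omega',s')\big],\tag{4}$$

$$f^\circ_k+\phi^\circ_k(y,\omega,s)=\mathbb E\sum_ax_k(\omega')(a)\big[\pi_{\omega'}(a,y)+\phi^\circ_k(a,\omega',s')\big].\tag{5}$$

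*Moreover, $f_k^\circ+\min_\omega H(x_k(\omega))\le f_k\le f^*$.* ■

Proof: In Appendix A.

Up to functions of the exogenous state, the right-hand side of (3) is the Euler operator of Aguirregabiria and Magesan (2023) at $\beta=1$. We use its contraction property in the span seminorm.

Let $\mathcal F_K$ be the convex hull of the vectors $(f_1,\dots,f_K)$ of all plans. Taking the infimum and supremum over plans with $K=1$, define

$$v_{\min}=\inf f^*,\qquad v_{\max}=\sup f_1 .$$

Thus $v_{\min}$ is the minmax value against rivals who do not condition on the punished firm's own state.

## 3 Equilibrium payoffs with many firms

Our main result is the following.

*PROPOSITION 1. Let $\mathcal W$ be a compact set of vectors $w$ that lie in the interior of $\mathcal F_K$ and satisfy $w_k>v_{\min}$ for all $k$. There are $\eta>0$, $C$ and $N_0$ with the following property. If $N\ge N_0$ and*

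$$(1-\beta)\log N\le\eta,$$

*then for every $w\in\mathcal W$ there is an MPE in which each firm $i$ of class $k$ has*

$$\Big|V_i(\mathbf y,s)-\frac{w_k}{1-\beta}\Big|\le C\log N\quad\text{at every state.}$$

*Its payoff is exactly $w_k$ at states in which all firms have the same previous choice. For $K=1$, the result applies to every compact subset of $(v_{\min},v_{\max})$.* ■

Proof: In Appendix A.

When $v_{\min}<v_{\max}$, such a game has a continuum of equilibria with different CCPs. No mapping whose fixed points include all of them can be a contraction.

The next result shows that $v_{\max}$ is the cartel optimum.

*PROPOSITION 2. As $N\to\infty$ and $\beta\to1$, the average payoff under any profile of Markov strategies is at most $v_{\max}+o(1)$, uniformly in the profile and the initial state.* ■

Proof: In Appendix A.

### 3.1 How the equilibria work

Firms are arranged in *groups*. Each group has a fixed number of *teams*, and each team has on the order of $\log N$ members. A group keeps an account of the values promised to its teams. The actions of taxed teams move this account, which gives their members an incentive to follow the plan. The account moves by about $\sqrt{\log N}$ per period, so a range of order $\log N$ makes these incentives cheap.

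A team that is owed too little is forced: its members are told what to play. Forced teams choose almost unanimously, and the exact number of dissenters records the account. Noisy play produces such a pattern with probability $O(N^{-4})$, so an incorrect pattern reveals a deviation. The whole industry then punishes. A punishment of size $4\log N$ reduces the logit probability of deviating to $O(N^{-4})$, so the threat costs almost nothing.

Switching costs give members of one team different values, and the account cannot record these differences. The contraction behind the Euler operator bounds them, uniformly in $N$ and $\beta$.

### 3.2 When the single-agent model is valid

Fix an MPE. Consider an outsider who has the same preferences as a firm, observes $(\mathbf y,z)$, and has no effect on the industry. This is a single-agent problem with exogenous state $(\mathbf y,z)$. If the outsider's previous choice is $y$, its value solves

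$$W(y,\mathbf y,s)=\int\log\sum_a\exp\mathbb E\big[\pi(a,y,m,z)+\beta W(a,\mathbf a,s')\big]\,\mu_s(d\xi),$$

where $\mathbf a$ is the equilibrium action profile and $m$ is its empirical distribution. Put $W_i(\mathbf y,s)=W(y_i,\mathbf y,s)$. Let $\iota_N\to0$ be the largest change in $\pi$ when $m$ changes by at most $1/N$ in the sup norm.

*PROPOSITION 3. There is a constant $C$, depending only on $J$ and $\sup|\pi|$, such that in every MPE and at every state*

$$\frac1N\sum_i(1-\beta)\,|V_i-W_i|\le\frac{C}{(1-\beta)\log N}+\iota_N.\qquad■$$

Proof: In Appendix A.

## 4 Application: Market entry and exit

Let $\mathcal A=\{0,1\}$ and identify $m$ with the share of active firms. Profits are

$$\pi(a,y,m,z)=a\,\big[VP(z)-b\,m-EC\,(1-y)\big],\qquad b>0,$$

where $VP$ is continuous and $EC\ge0$ is the entry cost.

A *competitive path* is a process of active shares $x^c_t$, adapted to the exogenous state, that results when a continuum of firms best responds to $x^c$. It starts from the same distribution as the $N$ firms and uses the same $\beta$. Let $v^c$ be its average payoff. Write $\langle X\rangle=(1-\beta)\mathbb E\sum_t\beta^tX_t$.

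*PROPOSITION 4. In the entry and exit game, $v_{\min}<v_{\max}$ and a competitive path exists. Consider any sequence of discount factors and initial states as $N\to\infty$.*

*(a) If $(1-\beta)\log N\to0$, the set of limit points of average MPE payoffs is $[v_{\min},v_{\max}]$.*

*(b) If $(1-\beta)\log N\to\infty$, then uniformly over all MPE, $\langle(m-x^c)^2\rangle\to0$ and the average payoff differs from $v^c$ by $o(1)$.* ■

Proof: In Appendix A.

At $b=0$ each firm solves a single-agent problem, and the equilibrium is unique for all $N$ and $\beta$. By Propositions 1 and 4, this uniqueness fails for every $b>0$. Part (b) shows that $\log N$ in Proposition 1 cannot be replaced by any function of smaller order.

## 5 Conclusion

In multi-armed bandit games with logit shocks and an atomless public shock, small firms, weak interactions and Markov strategies are not enough to justify a single-agent counterfactual. The single-agent value is a good approximation in every MPE when the horizon is short relative to $\log N$. When $N$ is large and the horizon is long relative to $\log N$, asymmetric MPE satisfy a folk theorem.

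We have not characterized the equilibrium set when $(1-\beta)\log N$ tends to a positive constant. The folk theorem does not cover symmetric equilibria or games with a purely discrete exogenous state.

## A Appendix – Proofs of Propositions

Throughout, $\Pi=1+\sup|\pi|$, $\rho=1-e^{-4\Pi}$ and $C_0=2\Pi+2\log(J+1)$. The span $\mathrm{sp}(d)$ is the largest entry of $d$ minus the smallest.

The function $F$ is 1-Lipschitz in $e$. It is also continuous in $(x,x')\in\Delta^2$, because it maximizes a continuous function over the couplings of $x$ and $x'$, a polytope that varies continuously with its marginals.

### A.1 Proof of Lemma 1, and two tools

Suppose that $P\propto e^{u+e}$ and $P'\propto e^{u+e'}$, with $|e|,|e'|\le\Pi$. Then $P\ge e^{-4\Pi}P'$, so $P-P'=\rho(P''-P')$ for some distribution $P''$. Therefore

$$|(P-P')\cdot d|\le\rho\,\mathrm{sp}(d)\quad\text{for all }d.\tag{6}$$

Let $\Gamma$ be the right-hand side of (3). Differentiating along the segment between two functions and using (6) shows that $\Gamma$ has modulus $\rho$ in the seminorm $\max_{\omega,s}\mathrm{sp}_y$. So there is $\phi$ for which $\Gamma\phi-\phi$ depends only on $(\omega,s)$. For functions $\psi$ of $(\omega,s)$ we have $\Gamma(\phi+\psi)=\Gamma\phi+\mathbb E\psi$. Poisson's equation for a chain with one recurrent class now gives (3). The same argument gives (5), and (4) is itself a Poisson equation. Both $\phi^*$ and $\phi^\circ_k$ have span at most $2\Pi$ in $y$.

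Now average (3)–(5) over the invariant law of $(\omega,s)$ and over $y\sim x_k(\omega)$. The feasible choice $P(\cdot|y)=x_k(\omega')$ in $F$ gives the first inequality. The bound $\log\sum_ae^{v(a)}\ge P\cdot v+H(P)$, applied to the maximizer in $F$, gives the second. ■

**Inversion.** Fix $x'\in\Delta^\circ$ and $e_1,\dots,e_n\in[-\Pi,\Pi]^{\mathcal A}$. On $\{u:u(0)=0\}$, the function

$$\frac1n\sum_i\log\sum_ae^{u(a)+e_i(a)}-u\cdot x'\tag{7}$$

is strictly convex and coercive. Its minimizer is continuous in $(x',e)$ and makes the CCPs $P_i\propto e^{u+e_i}$ average to $x'$. Hence $|u(a)-\log(x'(a)/x'(0))|\le2\Pi$.

The minimum of (7) equals the average of $P_i\cdot e_i+H(P_i)$ and is 1-Lipschitz in $e$. If $e_i=e(\cdot,y_i)$, it equals $F(x,x',e)$, where $x$ is the distribution of the $y_i$.

**Self-generation.** Given continuation values $V$, let $\mathcal E(V,\mathbf y,z)\subset\mathbb R^N$ be the set of vectors $(\log\sum_ae^{v_i(a)})_i$ over all solutions of (1). It is nonempty by Brouwer's theorem and has a closed graph. Say that $V$ *generates* $V'$ if $V'(\mathbf y,s)\in\int\mathrm{co}\,\mathcal E(V,\mathbf y,z)\,\mu_s(d\xi)$ at every state.

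*LEMMA 2. Let $\mathcal V$ be a nonempty, compact, convex set of value functions. If each element of $\mathcal V$ generates an element of $\mathcal V$, there is an MPE with $V\in\mathcal V$.*

*Proof.* Over an atomless measure, the integral of a bounded, measurable, compact-valued correspondence is compact and equals the integral of its convex hull (Aumann, 1965). Integration also preserves upper hemicontinuity in a parameter (Aumann, 1976). So the correspondence that sends $V$ to the elements of $\mathcal V$ it generates satisfies Kakutani's theorem. At a fixed point, $V(\mathbf y,s)$ is the integral of a measurable selection from $\mathcal E$ itself. A measurable choice of the associated CCPs satisfies (1) and (2). ■

### A.2 Proof of Proposition 1

**Step 1. Plans and teams.** Fix $w\in\mathcal W$. There are finitely many plans whose payoff vectors have $w$ in the interior of their convex hull. Let $H_0>0$ be the least entropy of their targets.

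Combine these plans by restarting, with a small probability each period, at a fixed state of a plan drawn with given weights. The result is a plan. By (4), its payoff approaches the weighted average as the restart probability goes to zero. We can therefore find a plan $\sigma^+$ with $w_k<f_k<w_k+H_0$ for all $k$.

Choose also a plan $\sigma^-$, with the same target for all classes, whose $f^*$ is below every $w_k$. By Lemma 1, there is $c>0$ such that for all $k$

$$f^\circ_k(\sigma^+)+4c\le w_k\le f_k(\sigma^+)-4c\le f^*(\sigma^+)-4c,\qquad f^*(\sigma^-)\le w_k-4c.\tag{8}$$

After reducing $c$, (8) holds in a neighborhood of $w$. The constants below depend on $w$ only through these plans and $c$, so compactness gives uniformity over $\mathcal W$. Every long-run payoff is within $C_0$ of $w_k$, so $4c\le C_0$.

Choose an integer $G\ge8C_0/c$ such that $\pi$ changes by at most $c$ when $m$ changes by at most $3/G$ in the sup norm. Let $\zeta$ be the smallest target probability in $\sigma^+$. Set

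$$B=\frac{2\Pi+\log(J+1)+1}{1-\rho},\qquad\theta=\frac1{8C_0},\qquad\alpha=\frac{c\theta}{1+2\sqrt G},\qquad M=\Big\lceil\frac{8\log N}{\zeta^2}\Big\rceil.$$

Divide each class into groups of $G$ teams, indexed $h=1,\dots,G$, with sizes $M_h\in[M,2M]$. When discussing one group we omit its class index.

**Step 2. Arcs.** Let $\mathbf 1_g$ be the $g$th coordinate vector in $\mathbb R^G$, and let $|\cdot|$ be the Euclidean norm there. Let $\Sigma$ be the set of unit vectors at distance at least $\alpha$ from every $\mathbf 1_g$.

For $\nu\in\Sigma$, call team $h$ *forced* if $\nu_h\le0$ or if $h$ is one of the four indices with smallest $|\nu_h|$, breaking ties by index. Call the other teams *taxed*. Put $D(\nu)_h=f^\circ(\sigma^+)-w$ for forced teams and $D(\nu)_h=f(\sigma^+)-w$ for taxed teams. The four smallest $|\nu_h|$ sum to at most $4\|\nu\|_1/G$, so (8) gives

$$\nu\cdot D(\nu)\ge\big(4c-8C_0/G\big)\|\nu\|_1\ge3c\|\nu\|_1.$$

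If $\nu_h\ge0$ then $\nu\ne\pm\mathbf 1_h$. So there is a unit vector $t\perp\nu$ with $t_h\neq0$ whenever $\nu_h\ge0$. After projection and normalization, $t$ also serves for nearby $\nu$. By compactness, there are $\tau>0$ and unit vectors $t(\nu)\perp\nu$ with $|t_h(\nu)|\ge\tau$ for every taxed $h$.

Take $0<\delta\le\min\{1/10,\tau/12\}$ with $4\delta\sqrt G(C_0+c)\le c$. Then

$$\lambda\cdot D(\nu)-c\|\lambda\|_1\ge c\quad\text{whenever }|\lambda-\nu|\le4\delta.\tag{9}$$

Let $\Theta$ be a finite $\delta$-net of $\Sigma$. For each $g$, include in it the point $\nu^{g,-}=-\mathbf 1_g$ and a point $\nu^{g,+}$ at distance $\alpha$ from $\mathbf 1_g$. For $\nu\in\Theta$ define the arc

$$\gamma_\nu(r)=(1-r^2)\nu+r\,t(\nu),\qquad|r|\le1/2.$$

It satisfies $|\gamma_\nu(r)|^2\le1-3r^2/4$.

Fix $T$ with $\tau T/4>2\Pi+\log(2/\zeta)+B$. Let $R=K_1M$, where the constant $K_1$ satisfies $(1+4TGJ)^2/K_1\le c/4$ and $c\theta K_1\ge4$. Finally, choose $\eta$ so that $(1-\beta)\log N\le\eta$ implies

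$$\kappa\equiv2(1-\beta)R\le c/(4\sqrt G).$$

From now on $N$ is large. All $O(\cdot)$ and $o(1)$ terms are uniform in $\beta$, in the state, and in the continuation values and CCPs considered. We write $\pm q$ for an error of absolute value at most $q$.

**Step 3. Labels.** There are four kinds of labels.

| Label | Plan containing $\omega$ | Roles of the teams |
|---|---|---|
| Arc $(\nu,r,\omega)$ | $\sigma^+$ | as in Step 2 |
| Opening $(g,0,\omega)$ | $\sigma^+$ | all forced |
| Reward $(g,+,\omega)$ | $\sigma^+$ | $g$ free, the others forced |
| Punishment $(g,-,\omega)$ | $\sigma^-$ | $g$ free, the others forced |

In an arc label, $\nu\in\Theta$ and $r$ is a multiple of $\sqrt M/R$ with $|r|\le3\delta$. The *public part* of a punishment label is the whole label. For the other labels it is $\omega$. Number the labels $1,\dots,L$. Since $L=O(\sqrt M)$, we have $L<M/4$.

A team *shows* $\ell\in\{0,\dots,L\}$ if, for some action $a$, exactly $\ell$ members play $a+1$ modulo $J+1$ and the others play $a$. If one member changes action, the team no longer shows $\ell$. A forced team is required to show the number of its group's label. The one exception is team $g$ under an opening label, which must show $0$. At least four teams are always required to show the label.

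At a profile $\mathbf y$, a group *has* a label if that label, and no other, is shown by at least three of its teams. Fix a state $\omega_0$ in each plan. There are three kinds of profiles.

- A profile is *blank* unless all groups have labels with the same public part. At a blank profile we take the public part to be the state $\omega_0$ of $\sigma^+$.
- A profile that is not blank is an *alarm* if some forced team fails to show its required number. Let $g$ be the least index of such a team. We then treat every group as having the label $(g,-,\omega_0)$.
- All other profiles are *regular*.

For a group with arc label $(\nu,r,\omega)$, let $n_h(a)$ count the members of team $h$ who played $a$. Define

$$S=T\sum_{h\text{ taxed}}\ \sum_{a=1}^J\big|n_h(a)-M_hx(\omega)(a)\big|.$$

The group is *on course* if $S\le M^{2/3}$.

**Step 4. The set $\mathcal V$.** Write $\tilde V_i=V_i-w_k/(1-\beta)$. Let $\mathcal V$ consist of the value functions that are symmetric under permutations within teams and satisfy the following conditions for every state and group.

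*(V1) The profile is blank, or it is regular and the group has an arc label.* Within each team, the values $\tilde V_i$ have span at most $B$ and average $U_h+b_h$. If the profile is blank or the group is off course, $U=b=0$. Otherwise

$$U=R\,\gamma_\nu(r+S/R),$$

and $b_h$ is $\phi(\omega,s)$ for a taxed team and the team average of $\phi^\circ(y_i,\omega,s)$ for a forced team.

*(V2) Otherwise, the group has label $(g,0,\omega)$, $(g,+,\omega)$ or $(g,-,\omega)$.* Use $\nu=\nu^{g,+}$ and $\sigma^+$ in the first two cases, and $\nu=\nu^{g,-}$ and $\sigma^-$ in the third. Let $(f^h,\phi^h)$ be $(f^*,\phi^*)$ if $h=g$, and $(f^\circ,\phi^\circ)$ otherwise. For firm $i$ in team $h$,

$$|\tilde V_i-Z_i|\le2c\theta R,\qquad Z_i\equiv R\nu_h+\theta R(f^h-w)+\phi^h(y_i,\omega,s).\tag{10}$$

In the first two cases, values within each team $h\ne g$ must also have span at most $B$.

The set $\mathcal V$ is compact and convex. It is nonempty: take $\tilde V_i=U_h+b_h$ in (V1) and $\tilde V_i=Z_i$ in (V2). Since $\theta(C_0+2c)\le1/4$, its elements satisfy $|\tilde V_i|\le2R=O(\log N)$.

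A profile in which all firms made the same choice is blank, and symmetry gives $\tilde V_i=0$ there. By Lemma 2, it remains to show that each $V\in\mathcal V$ generates an element of $\mathcal V$. Fix $V\in\mathcal V$.

**Step 5. Any order can be carried out.** An *order* assigns labels with a common public part to all groups. It also assigns actions to the members of each forced team so that the team shows its required number. Let $\omega'$ be the plan state in these labels.

We claim that, for any $(\mathbf y,z)$ and any order, (1) has a solution in the following box.

- For a forced firm, the log odds of each other action against its assigned action lie in $[-5R,-4\log N]$.
- For a free firm, the log odds against action $0$ lie in $[-5R,5R]$.
- For a taxed team, the coordinates are vectors $e_i\in[-\Pi,\Pi]^{\mathcal A}$ and expected counts $\bar n(a)$, $a=1,\dots,J$, within $3\sqrt M$ of $M_hx(\omega')(a)$. The CCPs are $P_i\propto e^{u+e_i}$, with $u$ given by (7).

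In the last case $|u|\le2\Pi+\log(2/\zeta)$, so taxed firms' CCPs are bounded away from zero.

Consider any point of the box. By Hoeffding's inequality, a taxed team shows a label with probability at most $(J+1)e^{-\zeta^2M/2}=O(N^{-4})$. A forced firm disobeys with probability $O(N^{-4})$. So, with probability $1-O(N^{-3})$, the next profile is regular and has the ordered labels. This remains true conditional on any action of one taxed or free firm, or on the obedience of one forced firm.

Suppose instead that one forced firm in team $h$ disobeys. Outside an event of probability $O(N^{-3})$, at least three teams still show the group's label and at most two show any other. The next profile is then an alarm with index $h$.

*Forced and free firms.* By (V1) and (10), a forced firm that obeys has expected $\tilde V_i$ at least $-R-O(1)$. By (8) and (10), one that disobeys has at most $-R-2c\theta R+O(1)$. The log odds implied by (1) therefore lie in $[-5R,-c\theta R]$, and $c\theta R\ge4\log N$. For a free firm they lie in $[-5R,5R]$, since $|\tilde V_i|\le2R$.

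*Taxed firms.* Let $\mathcal G$ be the event that the next profile is regular with the ordered labels and that the group is on course. Hoeffding's inequality gives $R\Pr(\mathcal G^c)=o(1)$, also conditional on one taxed firm's action. On $\mathcal G$, every action is played in the team. Consider the value of the members who play $a$, minus the team average. Let $d(a)$ be the expectation of this difference times $1_{\mathcal G}$. Then $\mathrm{sp}(d)\le B$.

Fixing one member's action changes the law of the team's counts by $O(M^{-1/2})$ in total variation. To see this, generate each choice, with probability bounded below, by a fair coin between $0$ and $a$. A binomial variable with order $M$ trials is within $O(M^{-1/2})$ of its unit shift, and its point probabilities have the same order. Hence, conditional on $a_i=a$, firm $i$'s expected value exceeds the team average by $d(a)+o(1)$.

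Changing $a_i$ from $0$ to $a$ changes $S$ by at most $T$. Except with probability $o(1)$, the change is $T\,\mathrm{sign}(n_h(a)-M_hx(\omega')(a))$. Let $\chi(a)$ be the expectation of this sign, and put $\chi(0)=0$. Let $\tilde\pi=\mathbb E\pi(\cdot,\cdot,m,z)$, where $m$ is the industry's action distribution. Since $\gamma_\nu'(r)=t-2r\nu$ and $\beta=1-o(1)$,

$$v_i(a)=c_i+j(a)+\tilde\pi(a,y_i)+o(1),\qquad j(a)\equiv d(a)+(t_h-2r\nu_h)\,T\chi(a).\tag{11}$$

Here $c_i$ is $\beta$ times the expected team average of $V$, conditional on $a_i=0$. It is enough to solve

$$e_i(a)=v_i(a)-c_i-j(a),\qquad u(a)=j(a)-j(0).\tag{12}$$

By (11), the right-hand side of the first equation lies in $(-\Pi,\Pi)$. On the two faces of the box for $\bar n(a)$, Chebyshev's inequality gives $\chi(a)\ge1/2$ and $\chi(a)\le-1/2$, respectively. Also $|t_h-2r\nu_h|\ge\tau/2$. By the choice of $T$, the function $u(a)-j(a)+j(0)$ has opposite signs on these faces.

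The Poincaré–Miranda theorem states that a continuous map from a box in $\mathbb R^n$ to $\mathbb R^n$ has a zero if each component has opposite weak signs on the corresponding pair of faces. Applying it jointly to (12) and to the log odds of forced and free firms proves the claim. The solution set has a closed graph, so for each order we select a solution measurably in $\xi$.

**Step 6. The value of an order.** At the selected solution, define

$$Q_i\equiv\log\sum_ae^{v_i(a)}-\frac w{1-\beta}=\mathbb E\pi(a_i,y_i,m_{-i},z)+H(P_i)-w+\beta\,\mathbb E\tilde V_i.\tag{13}$$

Replacing the last $\beta$ by one costs at most $\kappa$.

Given the labels, complete the order by a lottery. Each forced team independently draws its majority action from $x(\omega')$ and picks its dissenters uniformly. Free firms are at most a share $2/G$ of the industry, and each team is a share $o(1)$. So $m$ is within $3/G$ of $m(\omega')$ with probability $1-o(1)$. Averaging over the lottery,

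$$\mathbb E\|\tilde\pi-\pi_{\omega'}\|_\infty\le c+o(1).\tag{14}$$

From now on $Q_i$ is also averaged over this lottery, over $\xi$, and over the draw of $\omega'$. Let $\bar Q\in\mathbb R^G$ be a group's vector of team averages. The next four facts hold whatever labels the other groups receive.

*(F1) If a group receives an arc, opening or reward label, then $Q_i$ has span at most $B$ within each team that is not free.*

In a taxed team, (6) and (13) bound the span by $2\Pi+\log(J+1)+\rho B+o(1)\le B$.

In a forced team, two members who play the same action have the same next value. A given member is a dissenter with probability $o(1)$, and next values in a team with dissenters have span at most $B$. The span of $Q_i$ is thus at most $2\Pi+o(1)$. This covers team $g$ under an opening label, because that team has no dissenters.

*(F2) If a group receives the arc label $(\nu,r,\omega')$, then $Q_i=R\gamma_\nu(r)_h+O(\sqrt M)$ for $i$ in team $h$.*

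This follows from (V1), (13), and the bound $(\mathbb ES^2)^{1/2}\le4TGJ\sqrt M$.

*(F3) Suppose a group is on course on arc $\nu$ at a regular profile. Suppose it receives a label on the same arc, with $\omega'\sim\Psi(\cdot|\omega,z)$. Let $U'$ be its next value of $U$. Then*

$$\bar Q_h=\mathbb EU'_h+D(\nu)_h+b_h\pm(c+\kappa+o(1)).$$

For a taxed team, the current distribution is $x(\omega)+o(1)$ and the expected next distribution is $x(\omega')+o(1)$. Also $e_i=\tilde\pi(\cdot,y_i)+o(1)$. By the inversion formula, its average flow payoff is $F(x(\omega),x(\omega'),\tilde\pi)+o(1)$. Now use (14) and (4). For a forced team, each member's action has law $x(\omega')+o(1)$ under the lottery, and $H(P_i)=o(1)$. Use (14) and (5).

*(F4) Suppose a group is in case (V2) and receives the reward or punishment label with the same $g$ and the same plan, with $\omega'\sim\Psi(\cdot|\omega,z)$. Then*

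$$Q_i=Z_i+(f^h-w)\pm(2c\theta R+c+\kappa+o(1)).$$

For a forced firm, use (10), (13), (14) and (5). For a free firm, (10) holds next period whichever action it takes, except with probability $O(N^{-3})$. Since $\log\sum_ae^{v(a)}$ is 1-Lipschitz in $v$, (14) and (3) give the result.

**Step 7. Self-generation.** Let $p=1/(\theta R)$. A group in case (V2) continues as in (F4) with probability $1-p$. With probability $p$ it exits to the arc label with $r=0$ and with $\nu$ as in (10).

Under punishment, all groups exit together, to the state $\omega_0$ of $\sigma^+$. Otherwise exits are independent, and all groups use one draw $\omega'\sim\Psi(\cdot|\omega,z)$ from $\sigma^+$.

By (F2), an exit is worth $Z_i-\theta R(f^h-w)+O(\sqrt M)$. In the mixture with (F4), the terms in $f^h-w$ cancel up to $o(1)$. The distance from $Z_i$ is therefore at most

$$(1-p)\,2c\theta R+c+\kappa+o(1)=2c\theta R-c+\kappa+o(1)\le2c\theta R.$$

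Together with (F1), this gives (V2).

Now take a group in case (V1) and a unit vector $\lambda\in\mathbb R^G$. We show that some arc position or opening label gives

$$\lambda\cdot\bar Q\ge\lambda\cdot(U+b).\tag{15}$$

*Case 1: $|\lambda-\mathbf 1_g|<\alpha$ for some $g$.* Use the opening label for $g$. By (8) and (10), $\bar Q_g\ge R(1-\alpha+2c\theta)-O(1)$. Also $|\bar Q|\le2\sqrt GR+O(1)$. Thus

$$\lambda\cdot\bar Q\ge\bar Q_g-\alpha|\bar Q|\ge R(1+c\theta)-O(1),$$

while $\lambda\cdot(U+b)\le R+O(1)$.

*Case 2: $\lambda\in\Sigma$ and $\lambda\cdot U<R(1-\delta^2)$.* Take $\nu\in\Theta$ within $\delta$ of $\lambda$, and $r=0$. By (F2), $\lambda\cdot\bar Q\ge R(1-\delta^2/2)-O(\sqrt M)$, which gives (15).

*Case 3: $\lambda\cdot U\ge R(1-\delta^2)$.* The group is on course on some arc $\nu$. Let $r^*$ maximize $\lambda\cdot\gamma_\nu(r)$. Since $|\gamma_\nu(r^*)|\ge1-\delta^2$, we have $|r^*|\le2\delta$. Also $|\lambda-\gamma_\nu(r^*)|^2\le2\delta^2$, and hence $|\lambda-\nu|\le4\delta$. The maximum is interior, so

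$$\lambda\cdot\gamma_\nu(r)\ge\lambda\cdot\gamma_\nu(r^*)-(r-r^*)^2.$$

Use the same arc, with $r$ within $\sqrt M/R$ of $r^*$. With $S$ evaluated at the next profile,

$$\lambda\cdot\mathbb EU'\ge\lambda\cdot U-\mathbb E(\sqrt M+S)^2/R-o(1)\ge\lambda\cdot U-c/4-o(1).$$

By (F3) and (9), the left-hand side of (15) exceeds the right by at least $c-c/4-\kappa\sqrt G-o(1)>0$.

Inequality (15) holds for each group whatever labels the others receive. Given any linear functional on the team averages of all (V1) groups, we can therefore choose labels group by group and add the inequalities. By the separating hyperplane theorem, some lottery over these finitely many choices gives $\bar Q=U+b$ for all (V1) groups at once. The span bounds in (F1) and condition (V2) hold for every choice, so they hold for this lottery.

We have generated a function that satisfies (V1) and (V2) at every state. The game, $V$ and these conditions are all invariant under permutations within teams. Averaging the generated function over those permutations gives an element of $\mathcal V$ that $V$ also generates. ■

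### A.3 Proof of Proposition 2

Let $x_t$ be the distribution of $\mathbf y_t$, and let $\bar x$ be the conditional mean of $x_{t+1}$ given $(\mathbf y_t,z_t)$. Choices are independent, so $x_{t+1}-\bar x=o(1)$ in probability. By concavity of entropy, the average flow payoff is at most $F(x_t,\bar x,\pi(\cdot,\cdot,\bar x,z_t))+o(1)$.

Fix $\epsilon>0$ and round distributions to a sufficiently fine finite net $X\subset\Delta^\circ$. The average payoff is then at most $(1-\beta)\max Y+\epsilon+o(1)$. Here $Y(x,s)$ is the value of a planner who observes $z$, picks $x'\in X$, and receives $F(x,x',\pi(\cdot,\cdot,x',z))$.

The state $x$ affects only the current reward, so $Y$ has span at most $C_0$ in $x$. Since $(1-\beta)Y$ is bounded, so is $Y(x,s)-\mathbb E[Y(x,s')|s]$. Irreducibility then bounds the full span of $Y$, uniformly in $\beta$ and $X$.

Follow the planner's optimal policy, but move to a fixed $x_0\in X$ with probability $\epsilon$ each period. This is a plan. Integrating the Bellman equation against its invariant law shows that its payoff is at least $(1-\beta)\min Y-O(\epsilon)$. Hence $(1-\beta)\max Y\le v_{\max}+O(\epsilon)+O(1-\beta)$. Let $\epsilon\to0$. ■

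### A.4 Proof of Proposition 3

Put $\Lambda=1/(1-\beta)$. All values are at most $C_0\Lambda/2$ in absolute value, and every equilibrium CCP is at least $e^{-2C_0\Lambda}$. We may assume that $N$ is large and that $2C_0\Lambda\le\frac14\log N$. Otherwise the bound holds for a large enough $C$.

**(A) Few firms are pivotal.** At $(\mathbf y,z)$, define

$$I_i=\max_{a,a'}\big|\mathbb E[W(a,\mathbf a,s')\,|\,a_i=a']-\mathbb EW(a,\mathbf a,s')\big|.$$

Actions are independent, so the centered conditional expectations for different $i$ are orthogonal. Their variances sum to at most the variance of $W(a,\mathbf a,s')$. Therefore $\sum_iI_i^2\le(J+1)(C_0\Lambda)^2N^{1/4}$.

Call firm $i$ *pivotal* if $I_i>1/\log N$. Interpret discounting as termination with probability $1-\beta$ after each period. Let $A_i$ be the event that $i$ is pivotal at some date, and let $\mathbb P$ be the equilibrium law. The expected number of periods is $\Lambda$, so $\sum_i\mathbb P(A_i)\le N^{1/3}$ for large $N$. All but $N^{2/3}$ firms therefore have $\mathbb P(A_i)\le N^{-1/3}$. Fix such a firm.

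**(B) A deviation seldom makes a firm pivotal.** Let $\mathbb Q$ be the law of play when firm $i$ uses the outsider's optimal CCPs, and let $V_i'$ be its value. The one-period loss from using $P$ in place of the logit best response $P_i$ is the relative entropy $\mathrm{KL}(P\|P_i)$. Summing over periods gives

$$\mathrm{KL}(\mathbb Q\|\mathbb P)=V_i-V_i'\le C_0\Lambda.$$

The inequality $\mathbb Q(A)\log(1/\mathbb P(A))\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2$ yields

$$\mathbb Q(A_i)\le3(C_0\Lambda+1)/\log N.$$

**(C) Comparison of values.** Suppose $i$ is not pivotal. Its choice-specific values, computed with continuation $W_i$, are then within $\epsilon=1/\log N+\iota_N$ of the outsider's. Iterate the outsider's Bellman equation until $i$ is first pivotal, once under $\mathbb Q$ and once under $\mathbb P$. This gives

$$W_i-\Lambda\epsilon-C_0\Lambda\,\mathbb Q(A_i)\le V_i'\le V_i\le W_i+\Lambda\epsilon+C_0\Lambda\,\mathbb P(A_i).$$

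Divide by $\Lambda$ and average over firms. The exceptional firms add at most $C_0N^{-1/3}$. ■

### A.5 Proof of Proposition 4

**(A) The interval.** Take the constant plan with active share $1-\epsilon$, and the CCPs that attain (3). These CCPs are at least $q=e^{-4\Pi}/2$. Against arbitrary rivals, a firm that uses them earns at least

$$v_{\min}-b\epsilon+b\,\langle a_i(1-m_{-i})\rangle-O(1-\beta).$$

So no limit of MPE payoffs as $\beta\to1$ lies below $v_{\min}$. If all firms use these CCPs, then $\langle a_i(1-m_{-i})\rangle\ge q^2$, and Proposition 2 gives $v_{\max}\ge v_{\min}+bq^2$. Part (a) now follows from Propositions 1 and 2, with a diagonal argument for the endpoints.

**(B) The competitive path.** A *flow* $\varphi$ is a process of joint distributions $\varphi_t(y,a)$, adapted to the exogenous state, with consistent marginals and the given initial distribution. Let $x_t$ be its active share. Let $\mathcal S(\varphi)$ be its average discounted payoff, including the conditional entropy of choices and excluding the competition term.

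Flows form a weakly compact convex set in the discounted $L^2$ space. The functional $\mathcal S(\varphi)-\frac b2\langle x^2\rangle$ is concave and norm continuous, so it has a maximizer $\varphi^c$. Its share $x^c$ is unique by strict concavity in $x$. The first-order condition, which is necessary and sufficient, is

$$\mathcal S(\varphi)-b\langle x^cx\rangle\le\mathcal S(\varphi^c)-b\langle(x^c)^2\rangle=v^c\quad\text{for all }\varphi.\tag{16}$$

This says precisely that $x^c$ is a competitive path.

**(C) Convergence.** We use the monotonicity argument of Lasry and Lions (2007). Let $\bar v$ be the average payoff in an MPE. Apply (16) to the expected empirical flow conditional on the exogenous history. Conditional entropy is concave, so

$$\bar v+b\langle m(m-x^c)\rangle\le v^c+O(1/N).$$

An outsider can follow the transition probabilities of $\varphi^c$. Let $E_N$ be the bound in Proposition 3. Averaging over the firms' initial states gives

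$$\bar v\ge v^c-b\langle x^c(m-x^c)\rangle-E_N.$$

Combining the two inequalities,

$$b\langle(m-x^c)^2\rangle\le E_N+O(1/N).$$

Under the hypothesis of (b), $E_N\to0$. Substituting back into the two inequalities shows that $\bar v-v^c\to0$. ■

## References

Abreu, D., D. Pearce, and E. Stacchetti (1990): "Toward a theory of discounted repeated games with imperfect monitoring," *Econometrica*, 58, 1041–1063.

Aguirregabiria, V., and A. Magesan (2023): "Solving discrete choice dynamic programming models using Euler equations," working paper.

Aguirregabiria, V., and P. Mira (2007): "Sequential estimation of dynamic discrete games," *Econometrica*, 75, 1–53.

Al-Najjar, N., and R. Smorodinsky (2000): "Pivotal players and the characterization of influence," *Journal of Economic Theory*, 92, 318–342.

Arcidiacono, P., and R. Miller (2011): "Conditional choice probability estimation of dynamic discrete choice models with unobserved heterogeneity," *Econometrica*, 79, 1823–1867.

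Aumann, R. (1965): "Integrals of set-valued functions," *Journal of Mathematical Analysis and Applications*, 12, 1–12.

——— (1976): "An elementary proof that integration preserves uppersemicontinuity," *Journal of Mathematical Economics*, 3, 15–18.

Barlo, M., G. Carmona, and H. Sabourian (2009): "Repeated games with one-memory," *Journal of Economic Theory*, 144, 312–336.

——— (2016): "Bounded memory folk theorem," *Journal of Economic Theory*, 163, 728–774.

Blevins, J., and Y. Jeong (2026): "Multiplicity and uniqueness of equilibria in continuous-time dynamic discrete games," arXiv:2610.33660.

Cardaliaguet, P., and C. Rainer (2020): "An example of multiple mean field limits in ergodic differential games," *Nonlinear Differential Equations and Applications*, 27; arXiv:1907.09785.

Cohen, A., and E. Zell (2024): "Asymptotic Nash equilibria of finite-state ergodic Markovian mean field games," arXiv:2404.11695.

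Doncel, J., N. Gast, and B. Gaujal (2019): "Discrete mean field games: Existence of equilibria and convergence," arXiv:1909.01209.

Duggan, J. (2012): "Noisy stochastic games," *Econometrica*, 80, 2017–2045.

Fudenberg, D., D. Levine, and E. Maskin (1994): "The folk theorem with imperfect public information," *Econometrica*, 62, 997–1039.

Fudenberg, D., D. Levine, and W. Pesendorfer (1998): "When are nonanonymous players negligible?," *Journal of Economic Theory*, 79, 46–71.

Fudenberg, D., and E. Maskin (1986): "The folk theorem in repeated games with discounting or with incomplete information," *Econometrica*, 54, 533–554.

Fudenberg, D., and Y. Yamamoto (2011): "The folk theorem for irreducible stochastic games with imperfect public monitoring," *Journal of Economic Theory*, 146, 1664–1683.

Hörner, J., T. Sugaya, S. Takahashi, and N. Vieille (2011): "Recursive methods in discounted stochastic games: An algorithm for $\delta\to1$ and a folk theorem," *Econometrica*, 79, 1277–1318.

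Hotz, V., and R. Miller (1993): "Conditional choice probabilities and the estimation of dynamic models," *Review of Economic Studies*, 60, 497–529.

Lacker, D. (2020): "On the convergence of closed-loop Nash equilibria to the mean field game limit," *Annals of Applied Probability*, 30, 1693–1761.

Lasry, J.-M., and P.-L. Lions (2007): "Mean field games," *Japanese Journal of Mathematics*, 2, 229–260.

Mailath, G., and W. Olszewski (2011): "Folk theorems with bounded recall under (almost) perfect monitoring," *Games and Economic Behavior*, 71, 174–192.

Maskin, E., and J. Tirole (2001): "Markov perfect equilibrium: I. Observable actions," *Journal of Economic Theory*, 100, 191–219.

Nowak, A., and T. Raghavan (1992): "Existence of stationary correlated equilibria with symmetric information for discounted stochastic games," *Mathematics of Operations Research*, 17, 519–526.

Sugaya, T., and A. Wolitzky (2022): "Repeated games with many players," working paper.
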